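\documentclass[aps,prx,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{From Inter-Spike Intervals to Criticality -- Phase Space and Invertibility of the Moment-Ratio Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distance of a neuronal circuit from criticality can be estimated without time bins, by matching two moment ratios of its inter-spike intervals to those of a pumped branching process. This method, due to Pausch, assumes exponential particle lifetimes. It relies on the invertibility of the moment-ratio map, for which the evidence was numerical, and only one boundary of the range of the map was known.

This article determines the range exactly for stationary, subcritical binary branching with constant branching rate and Poisson input. The missing boundary is an explicit algebraic curve. The range is the same for every lifetime shape of finite mean and for every positive probability with which spikes are independently recorded. For fully recorded spike trains and any fixed lifetime shape with a log-concave survival function, including the exponential one, the map is proved to be a homeomorphism on the whole parameter space, and three moments suffice in place of four. A mixture of two exponential lifetimes shows that invertibility can fail without log-concavity. If both the lifetime shape and the recording probability are unknown, the branching ratios compatible with a point of the range form exactly an interval $[\rho_*,1)$, whose end point is read off the map for constant lifetimes.
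\end{abstract}

\maketitle

\section{Introduction}

Bursts of spikes in neuronal tissue are often interpreted as avalanches of a branching process, and the distance of this process from its critical point is used to describe the state of the tissue.\cite{Beggs2003,Wilting2018} An electrode, however, reports only the times of some of the spikes. It does not report which spike caused which. The usual reconstruction of avalanches from these times depends on a time bin and on the part of the activity that is sampled.\cite{Priesemann2009,Levina2022}

Pausch \cite{Pausch2021} removed the time bin by working directly with the inter-spike interval (ISI) $T_s$. His model is the \textit{pumped branching process}, a linear birth--death process with immigration in which every creation of a particle is a spike. Up to a time scale it has two parameters, the degree of criticality $\frac rs$ and the relative spontaneous creation $\frac\gamma s$. The main result of \cite{Pausch2021} is a series for the moments of $T_s$, together with the \textit{moment-ratio map} $(\frac rs,\frac\gamma s)\mapsto(X,Y)$ built from it, where
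\begin{align}\label{eq-XY}
X=\frac{\E[T_s^3]}{\E[T_s]^3}-6,\qquad Y=\frac{\E[T_s^4]}{\E[T_s^2]^2}-6 .
\end{align}
The parameters of a recording are obtained by inverting this map numerically.

The method leaves several questions open, which are addressed here:
\begin{enumerate}
\item The range of the map, called its phase space, decides which recordings can be fitted at all. In \cite{Pausch2021} one boundary was calculated as the limit $\gamma\to0$, and none was found on the side of small $X$ and large $Y$. This article finds the second boundary, which is finite precisely for $X<21$, and proves that the phase space is the entire open region between the two, Theorem~\ref{thm-range}.
\item The evidence that the map is one-to-one consisted of computed level sets in a part of the parameter space. Here it is proved for all subcritical parameters. The fourth moment turns out to be unnecessary, because $Y$ can be replaced by the coefficient of variation $c_V$, Theorem~\ref{thm-inverse}.
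\item Particle lifetimes were assumed to be exponential, although they are not observed. This article shows that the phase space is the same for every lifetime shape of finite mean. For fully recorded spike trains, invertibility holds for every fixed shape with a log-concave survival function. It fails for a certain mixture of two exponentials, Proposition~\ref{prop-fold}.
\item The effect of recording only a random fraction of the spikes was studied by simulation. Here it is shown that this does not change the phase space either. If neither this fraction nor the lifetime shape is known, $(X,Y)$ still yields a lower bound on the branching ratio, and the best such bound is determined, Theorem~\ref{thm-bound}.
\end{enumerate}

The model is known under other names, and several of the tools are classical. For exponential lifetimes, the spike train is the ephemerally self-exciting process of Daw and Pender \cite{Daw2018}, who give the generating function of its counts in closed form. Clifford and Wei \cite{Clifford1993} identified the death times of the same population model as a Cox process. The explicit formulas for the exponential case in Sec.~\ref{sec-spike} are therefore not claimed as new. For general lifetimes, the avalanches are splitting trees \cite{Lambert2010}, which have been studied with immigration \cite{Lambert2011} and up to a first detection.\cite{LambertTrapman} Calculating the probability of an empty interval cluster by cluster is standard for self-exciting processes.\cite{Hawkes1974,Saichev2007} Moments are compared below by the sign-change method of Karlin and Novikoff.\cite{Karlin1963} Recent work on partially observed branching treats moments of counts \cite{Baldassarri2026,Bessemoulin2026} or the distinction between self-excitation and a fluctuating input.\cite{Petrillo2026} To the author's knowledge, neither the range nor the invertibility of the moment-ratio map has been established before.

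The results rest on two new facts. First, the mean remaining waiting time for the next spike is a \textit{concave} function of the time since the last spike. Second, for full recording and a log-concave lifetime survival function, two such functions with the same mean ISI and the same $X$ cross only once.

The article is organized as follows. The model and its steady state are described in Sec.~\ref{sec-pumped}. The ISI distribution is given in Sec.~\ref{sec-spike} and applied to the coefficient of variation in Sec.~\ref{sec-cv}. The main results on the moment-ratio map are in Sec.~\ref{sec-map}, followed by time scales in Sec.~\ref{sec-scales} and subsampling in Sec.~\ref{sec-sub}. Sec.~\ref{sec-conclusion} concludes. The proofs are in the appendices, and none of them relies on simulation.

\section{Pumped branching}\label{sec-pumped}

\subsection{Model}

Particles are created spontaneously at the times of a Poisson process of rate $\gamma>0$ on $\mathbb{R}$. Each particle lives for a time $\tau=\ell\xi$, during which it creates further particles, one at a time, according to a Poisson process of rate $b>0$. Different particles behave independently. Here $\ell$ is the mean lifetime, and $\xi$ is a strictly positive random variable with $\E[\xi]=1$, whose distribution is called the \textit{shape}. Nothing more is assumed about the shape unless stated.

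Every creation, spontaneous or not, is a spike. Each spike is recorded with probability $p\in(0,1]$, independently of everything else. This is the mean-field subsampling of \cite{Pausch2021}. The dimensionless parameters of the dynamics are the branching ratio and the clustering coefficient,
\begin{align}
\rho=b\ell\in(0,1),\qquad u=\frac\gamma b\in(0,\infty).
\end{align}
Thus $\rho$ is the mean number of particles that a particle creates during its life, and criticality is the limit $\rho\to1$.

The process of \cite{Pausch2021} is the case of exponential $\xi$ and $p=1$. In the notation used there, $b=sp_2=q_2$ and $1/\ell=sp_0$. Setting $s=1/\ell+b$ and $r=1/\ell-b$ for every shape gives
\begin{align}\label{eq-dictionary}
\frac rs=\frac{1-\rho}{1+\rho},\qquad\frac\gamma s=\frac{u\rho}{1+\rho}.
\end{align}
This change of variables is a homeomorphism of $(0,1)\times(0,\infty)$ onto itself, so all results can be read in either pair of parameters.

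\subsection{Steady state}\label{sec-steady}

A spontaneously created particle and all its descendants form a \textit{causal avalanche}. Its number of particles $Z$ has mean $1/(1-\rho)$, and its number of recorded spikes $n$ has mean $p/(1-\rho)$. The recorded spikes therefore form a stationary Poisson cluster process of rate $\gamma\E[n]$. It is ergodic \cite{Daley}, and almost surely no two spikes coincide. The ISI $T_s$ is the time from a typical recorded spike to the next one, i.e.\ it is taken under the Palm distribution.

The quantities $X$, $Y$ and $c_V$ do not depend on the unit of time. From now on this unit is the mean ISI, so that $\gamma\E[n]=1$ and
\begin{align}\label{eq-units}
\E[T_s]=1,\qquad\gamma=\frac{1-\rho}{p},\qquad b=\frac{1-\rho}{pu},\qquad\ell=\frac{pu\rho}{1-\rho}.
\end{align}
Let $V(t)$ be the steady-state probability that no spike is recorded in $(0,t]$. For a stationary point process of unit rate without multiple points, the Palm--Khinchin formula \cite{Daley} states that
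\begin{align}\label{eq-palm}
V(t)=\int_t^\infty P(T_s>v)\,\dd v .
\end{align}
Primes will denote right derivatives with respect to time. The function
\begin{align}\label{eq-profile}
A(t)=-\frac{V(t)}{V'(t)}=\E[T_s-t\mid T_s>t]
\end{align}
is called the \textit{waiting profile}. It determines $V(t)=\exp(-\int_0^t\dd v/A(v))$.

Suppose that a causal avalanche has $n\ge1$ recorded spikes, separated by gaps $g_1,\dots,g_{n-1}$. The starting times for which one of these spikes falls into $(0,t]$ form a union of $n$ intervals, of total length $t+\sum_i\min(g_i,t)$. The number of causal avalanches recorded in $(0,t]$ is Poisson distributed, so $-\ln V(t)$ is $\gamma$ times the expectation of this length, taken as zero if $n=0$. Differentiation gives
\begin{align}\label{eq-gaps}
\frac1{A(t)}=\gamma\Bigl(P(n\ge1)+\E\bigl[\#\{i:g_i>t\}\bigr]\Bigr).
\end{align}
Hence $A$ is right-continuous and non-decreasing, with
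\begin{align}\label{eq-a}
A(0)=1,\qquad a:=A(\infty)=\frac{\E[n]}{P(n\ge1)}>1,\qquad\frac p{1-\rho}\le a\le\frac1{1-\rho}.
\end{align}
The inequalities follow from $P(n\ge2)>0$ and $p\le P(n\ge1)\le1$. The number $a$ does not depend on $u$.

\section{Relation to recorded spikes}

\subsection{Spike distribution}\label{sec-spike}

\subsubsection{Arbitrary lifetimes}

For $t\ge0$, let $\pi(t)$ be the probability that a causal avalanche started at time $0$ has a recorded spike in $[0,t]$, and let $\pi(t)=0$ for $t<0$. Define
\begin{align}\label{eq-UMW}
U(t)=\exp\Bigl(b\int_{-\infty}^t\pi(v)\,\dd v\Bigr),\qquad M(t)=\E[U(t-\tau)],\qquad W(t)=1+\frac1u\int_0^tM(v)\,\dd v .
\end{align}

\begin{theorem}\label{thm-isi}
For every shape and all $\rho$, $u$ and $p$, the function $U$ satisfies the linear equation $U'=bU-b(1-p)M$ for $t\ge0$, and
\begin{align}\label{eq-isi}
V(t)=W(t)^{-u},\qquad P(T_s>t)=M(t)\,W(t)^{-u-1}.
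\end{align}
The waiting profile $A=W/M$ is continuous and concave on $[0,\infty)$.
\end{theorem}

The proof is in Appendix~\ref{app-isi}. If all spikes are recorded, then $\pi(t)=1$ for $t\ge0$ and the distribution is explicit:
\begin{align}\label{eq-Mfull}
M(t)=\E\bigl[e^{b(t-\tau)_+}\bigr]\qquad(p=1),
\end{align}
where $(v)_+=\max(v,0)$.

\subsubsection{Moments of the inter-spike interval}

By Eq.~\eqref{eq-palm}, the moments of the ISI are given for $k\ge1$ by
\begin{align}\label{eq-mk}
m_k:=\frac{\E[T_s^{k+1}]}{(k+1)!}=\frac1{(k-1)!}\int_0^\infty t^{k-1}V(t)\,\dd t .
\end{align}
Since $1\le A\le a$ and $A$ is not constant, $1<m_k<a^k$. The moment ratios are conveniently written as
\begin{align}\label{eq-xy}
x:=1+\frac X6=m_2,\qquad y:=1+\frac Y6=\frac{m_3}{m_1^2}.
\end{align}

\subsubsection{Exponential lifetimes}

For exponential $\xi$, Eq.~\eqref{eq-UMW} gives $M'=(U-M)/\ell$. Eliminating $U$ from the linear equation of Theorem~\ref{thm-isi} and using Eq.~\eqref{eq-units} yields
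\begin{align}\label{eq-ode}
M''+rM'=\frac ru\,M,\qquad M(0)=1,\quad M'(0)=0,\qquad r=\frac{(1-\rho)^2}{p\rho u}.
\end{align}
For $p=1$ the characteristic roots are $b$ and $-1/\ell$, and
\begin{align}
V(t)=e^{-\gamma t}\left(\frac{1-\rho^2}{1-\rho^2e^{-st}}\right)^{u},\qquad
m_k=(1-\rho^2)^u\sum_{j=0}^\infty\frac{\Gamma(u+j)}{j!\,\Gamma(u)}\,\frac{\rho^{2j}}{(\gamma+js)^k}.
\end{align}
These are the moments of \cite{Pausch2021}, written as a single series of positive terms.

Eq.~\eqref{eq-ode} contains $\rho$ and $p$ in only one combination. The ISI distribution at $(\rho,u,p)$ is therefore the one at $(\hat\rho,u,1)$, where $\hat\rho\in(0,\rho]$ is defined by
\begin{align}\label{eq-rhohat}
\frac{\hat\rho}{(1-\hat\rho)^2}=\frac{p\rho}{(1-\rho)^2}.
\end{align}
A trade-off of this kind between sampling and rates is well known for birth--death models in phylogenetics.\cite{Stadler2009}

\subsection{Coefficient of variation}\label{sec-cv}

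The coefficient of variation of the ISI satisfies $c_V^2=2m_1-1$. From $1<m_1<a\le1/(1-\rho)$ and Eq.~\eqref{eq-dictionary},
\begin{align}
1<c_V<\sqrt{\frac sr}.
\end{align}
The two limiting values found in \cite{Pausch2021} are thus strict bounds, for every shape and every $p$. By itself $c_V$ cannot determine two parameters. The next section gives conditions under which it does so in combination with $X$.

\subsection{The moment-ratio map}\label{sec-map}

For $X>0$, set $z=\sqrt{(X+54)/(X+6)}\in(1,3)$ and define
\begin{align}\label{eq-boundaries}
Y_-(X)=\sqrt{6(X+6)}-6,\qquad
Y_+(X)=\begin{cases}\dfrac{12(z+1)}{(z-1)(3z-5)}-6,&X<21,\\[2mm]\infty,&X\ge21.\end{cases}
\end{align}
The two regions of interest are the open sets
\begin{align}
\Omega&=\bigl\{(X,Y):X>0,\ Y_-(X)<Y<Y_+(X)\bigr\},\\
\Omega_c&=\Bigl\{(X,c_V):X>0,\ c_V>0,\ \frac{7-z}{1+z}<c_V^2<2\sqrt{1+X/6}-1\Bigr\}.
\end{align}

\begin{theorem}[Phase space]\label{thm-range}
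Fix any shape and any $p\in(0,1]$. As $(\rho,u)$ ranges over $(0,1)\times(0,\infty)$, the set of values of $(X,Y)$ is exactly $\Omega$, and the set of values of $(X,c_V)$ is exactly $\Omega_c$.
\end{theorem}

The proof is in Appendices~\ref{app-compare} and~\ref{app-range}. The boundaries belong to the two extreme forms of a non-decreasing concave waiting profile. Constant profiles give $Y_-$, the curve found in \cite{Pausch2021}. Once $A$ is known to be non-decreasing, the bound $Y\ge Y_-$ also follows from classical moment inequalities for monotone hazard rates.\cite{Barlow1963} Linear profiles $1+t/u$ give the new boundary $Y_+$. They arise in the limit $\rho\to1$ at fixed $u$, in which $P(T_s>t)$ tends to the power law $(1+t/u)^{-u-1}$. The fourth moment of this law diverges at $u=3$, which explains the asymptote at $X=21$. Near the Poisson point $X=Y=0$, the boundaries have slopes $\frac12$ and $\frac43$.

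A shape is called \textit{ageing} if its survival function $P(\xi>t)$ is log-concave on $[0,\infty)$, i.e.\ if the extinction rate of a particle does not decrease with its age. Exponential, constant and uniform lifetimes are ageing, as are gamma and Weibull lifetimes with shape parameter at least one.

\begin{theorem}[Invertibility]\label{thm-inverse}
Fix either (a) an ageing shape and $p=1$, or (b) the exponential shape and any $p\in(0,1]$. Then $(\rho,u)\mapsto(X,Y)$ and $(\rho,u)\mapsto(X,c_V)$ are homeomorphisms from $(0,1)\times(0,\infty)$ onto $\Omega$ and $\Omega_c$, respectively. Along each level set of $X$, the ratio $Y$ strictly increases with $\rho$, and $c_V$ strictly decreases.
\end{theorem}

The proof is in Appendix~\ref{app-inverse}. The case of exponential lifetimes and $p=1$ is the correspondence observed numerically in \cite{Pausch2021}. The monotonicity also gives an inversion procedure that is guaranteed to converge. For $p=1$ and $(X,Y)\in\Omega$ it is as follows:
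\begin{enumerate}
\item For a trial value $\rho\in(1-x^{-1/2},1)$, find the $u$ that reproduces $X$ by bisection. This is possible because $X$ strictly decreases with $u$, Lemma~\ref{lem-level}.
\item Adjust $\rho$ by bisection until $Y$ is reproduced.
\end{enumerate}
For $(X,c_V)\in\Omega_c$, the second step matches $c_V$ instead, and then only the first three moments of the ISI are used.

Unlike Theorem~\ref{thm-range}, Theorem~\ref{thm-inverse} does not extend to all shapes.

\begin{proposition}\label{prop-fold}
Let $p=1$, and let the shape be a mixture of two exponential distributions whose means differ by a factor of $10^4$ and which each contribute one half of $\E[\xi]$. Then $(\rho,u)\mapsto(X,Y)$ is not injective.
\end{proposition}

This is shown in Appendix~\ref{app-fold}.

\subsection{Time scales}\label{sec-scales}

Once $\rho$ and $u$ are known, Eq.~\eqref{eq-units} gives all rates in terms of the measured mean ISI. In particular, the mean lifetime in physical units is
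\begin{align}
\ell=\frac{pu\rho}{1-\rho}\,\langle\text{ISI}\rangle .
\end{align}
By ergodicity, the sample moments of the intervals converge almost surely to the moments of $T_s$ as the recording grows.\cite{Daley} In the setting of Theorem~\ref{thm-inverse}, the ranges are open and the inverse maps are continuous. Hence, almost surely, the estimates of $\rho$, $u$ and $\ell$ are eventually well defined and converge to the true values.

\subsection{Spatial subsampling}\label{sec-sub}

In an experiment, $p$ is rarely known. For exponential lifetimes, Eq.~\eqref{eq-rhohat} shows what happens if the map for $p=1$ is used regardless: it returns the correct $u$, but $\hat\rho$ in place of $\rho$. Since $4\rho/(1-\rho)^2=(s/r)^2-1$, subsampling multiplies the apparent value of $(s/r)^2-1$ by $p$. As an illustration, the value $\frac rs\approx0.131$ reported for one \textit{in vivo} data set in \cite{Pausch2021} would correspond to $\frac rs\approx0.013$ if one spike in a hundred had been recorded.

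If the shape is unknown as well, a one-sided statement remains. Constant lifetimes, $\xi\equiv1$, are ageing. By Theorem~\ref{thm-inverse}, every $(X,Y)\in\Omega$ is therefore produced by exactly one pair $(\rho,u)$ with constant lifetimes and $p=1$. Denote its branching ratio by $\rho_*(X,Y)$. It is computed from the elementary waiting profile
\begin{align}\label{eq-Astar}
A^*_{\rho,u}(t)=\min\Bigl(1+\frac tu,\ \frac1{1-\rho}\Bigr).
\end{align}

\begin{theorem}[Sharp bound on criticality]\label{thm-bound}
Let $(X,Y)\in\Omega$ and $\rho\in(0,1)$. There exist a shape, a $u>0$ and a $p\in(0,1]$ for which the process with branching ratio $\rho$ has moment ratios $(X,Y)$ if and only if $\rho\ge\rho_*(X,Y)$.
\end{theorem}

In other words, the moment ratios then imply $\frac rs\le(1-\rho_*)/(1+\rho_*)$ and nothing more about $\frac rs$. Within the model they can show that a circuit is close to criticality. Without further information they cannot show that it is far from it.

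A probe may also pick up several independent circuits, or a part of a network in which signals travel with delays. The two boundaries behave differently in these situations.

\begin{proposition}\label{prop-network}
(a) Superimpose the recorded spikes of finitely many independent pumped branching processes, each with its own shape, parameters and recording probability. Let the $j$th process have branching ratio $\rho_j$ and contribute the fraction $\lambda_j$ of the recorded rate. Then $(X,Y)\in\Omega$ and $\sum_j\lambda_j\rho_j\ge\rho_*(X,Y)$.

(b) Replace the recorded causal avalanches by arbitrary independent, identically distributed clusters of $n$ distinct spike times, with $\E[n]<\infty$ and $P(n\ge2)>0$, still started at Poisson times. Then $X>0$ and $Y>Y_-(X)$. Within this larger class, $Y$ is unbounded at every fixed $X>0$.
\end{proposition}

Theorem~\ref{thm-bound} and Proposition~\ref{prop-network} are proved in Appendix~\ref{app-bound}. Up to sampling error, a recording below $Y_-$ thus excludes all such Poisson-driven cascades, whatever network they run on. A recording above $Y_+$ excludes the model of Sec.~\ref{sec-pumped} and its independent superpositions, for all lifetimes and recording probabilities.

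\section{Conclusion}\label{sec-conclusion}

The moment-ratio map of \cite{Pausch2021} is a homeomorphism from the whole subcritical parameter space onto an explicit region. The region does not depend on the lifetime shape or on independent subsampling, so it can be used to check the model without knowing either. The parameters assigned to a point of the region do depend on both. They are unique for a known ageing shape under full recording, and for exponential lifetimes with a known recording probability. When shape and recording probability are both unknown, the process with constant lifetimes gives the best possible lower bound on the branching ratio.

Some questions remain. Invertibility for $p<1$ has been proved only for exponential lifetimes, and ageing is a sufficient condition that is not claimed to be necessary. The results concern exact moments and long recordings. Applying the new boundary to data will also require error bars for finite recordings, particularly near criticality, where the ISI distribution approaches a power law.

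\appendix

\section{Derivation of the inter-spike interval distribution}\label{app-isi}

This appendix proves Theorem~\ref{thm-isi}. Fix $t>0$. Let $\pi_t(v)$ be the probability that a causal avalanche started at time $t-v$ has a recorded spike in $(0,t]$. Then $\pi_t(v)=\pi(v)$ for $v<t$, and $\int_{\mathbb R}\pi_t\le t\,\E[n]<\infty$. Set $U_t(v)=\exp(b\int_{-\infty}^v\pi_t)$. This function is bounded, non-decreasing and absolutely continuous, and it equals $U$ on $(-\infty,t]$. As the starting times are Poisson,
\begin{align}\label{eq-VU}
V(t)=\exp\Bigl(-\gamma\int_{\mathbb R}\pi_t\Bigr)=U_t(\infty)^{-u}.
\end{align}

The spike of the first particle is recorded in $(0,t]$ with probability $p\mathbf 1_{[0,t)}(v)$. Given its lifetime $\tau$, the number of its children whose own avalanches have a recorded spike in $(0,t]$ is Poisson with mean $b\int_{v-\tau}^v\pi_t$. Therefore
\begin{align}
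1-\pi_t(v)=\bigl(1-p\mathbf 1_{[0,t)}(v)\bigr)\frac{\E[U_t(v-\tau)]}{U_t(v)}.
\end{align}
In particular $\pi_t$ is right-continuous, and $U_t'=b\pi_tU_t$ becomes
\begin{align}\label{eq-linear}
U_t'(v)=b\,\E\bigl[U_t(v)-U_t(v-\tau)\bigr]+bp\,\mathbf 1_{[0,t)}(v)M(v).
\end{align}
For $0\le v<t$ this is the stated equation for $U$. By Tonelli's theorem,
\begin{align}
\int_{\mathbb R}\E\bigl[U_t(v)-U_t(v-\tau)\bigr]\dd v=\E[\tau]\int_{\mathbb R}U_t'=\ell\bigl(U_t(\infty)-1\bigr).
\end{align}
Integrating Eq.~\eqref{eq-linear} over $\mathbb R$ thus gives $(1-\rho)(U_t(\infty)-1)=bp\int_0^tM$. Since $bp/(1-\rho)=1/u$, this means $U_t(\infty)=W(t)$. Eqs.~\eqref{eq-VU}, \eqref{eq-palm} and~\eqref{eq-profile} now give Eq.~\eqref{eq-isi} and $A=W/M$.

It remains to prove concavity. The function $\pi$ is non-decreasing on $\mathbb R$ with values in $[0,1]$. Hence $U$ is non-decreasing and log-convex on $\mathbb R$, and
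\begin{align}\label{eq-Mbounds}
1\le M(t)\le e^{bt}\qquad(t\ge0).
\end{align}
By H\"older's inequality, an average of log-convex functions is log-convex. So $M$ is log-convex and non-decreasing, and $\mu=M'/M$ is non-negative and non-decreasing. The function $A=W/M$ is locally Lipschitz, with
\begin{align}\label{eq-Aprime}
A'=\frac1u-\mu A .
\end{align}
By Eq.~\eqref{eq-gaps}, $A$ is positive and non-decreasing. Therefore $A'$ is non-increasing, and $A$ is concave.\qed

\section{Comparison of waiting profiles}\label{app-compare}

Call any right-continuous, non-decreasing function $A:[0,\infty)\to(0,\infty)$ a profile. Its moments $m_k(A)\in(0,\infty]$ are defined by the integral in Eq.~\eqref{eq-mk}, with $V(t)=\exp(-\int_0^t\dd v/A(v))$. If $m_2(A)<\infty$, let $y(A)=m_3(A)/m_1(A)^2$.

A function has \textit{sign pattern} $(-,+)$ if, for some $t_0\in[0,\infty]$, it is $\le0$ on $(0,t_0)$ and $\ge0$ on $(t_0,\infty)$. If a locally integrable $f$ has this pattern, then so does $t\mapsto\int_0^tf$, because this integral starts at zero and is first non-increasing and then non-decreasing. The next lemma is an instance of the sign-change method.\cite{Karlin1963}

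\begin{lemma}\label{lem-compare}
Let $A_1\ne A_2$ be profiles such that $A_1$ is bounded, $m_2(A_1)=m_2(A_2)$, and $A_2-A_1$ has sign pattern $(-,+)$. Then $m_1(A_2)<m_1(A_1)$ and $m_3(A_2)>m_3(A_1)$. Consequently $y(A_2)>y(A_1)$.
\end{lemma}

\begin{proof}
Since $\ln(V_2/V_1)=\int_0^t(1/A_1-1/A_2)$, the continuous function $\Delta=V_2-V_1$ has sign pattern $(-,+)$ and is not identically zero. All moments of $A_1$ are finite, so $\Delta$ and $t\Delta$ are integrable and $\int_0^\infty t\Delta\,\dd t=0$. The sign of $\Delta$ must therefore change at some $t_1\in(0,\infty)$. Then
\begin{align}
-t_1\int_0^\infty\Delta\,\dd t=\int_0^\infty(t-t_1)\Delta\,\dd t>0,\qquad
\int_0^\infty t^2\Delta\,\dd t=\int_0^\infty t(t-t_1)\Delta\,\dd t>0,
\end{align}
where the last integral may be $+\infty$.
\end{proof}

Fix $x=1+X/6>1$. Two reference profiles have $m_2=x$. The first is the constant $\sqrt x$, for which $m_k=x^{k/2}$ and $y=\sqrt x=1+Y_-(X)/6$.

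The second is linear. The profile $1+t/w$ has $V(t)=(1+t/w)^{-w}$ and
\begin{align}\label{eq-lomax}
m_k=\frac{w^k}{(w-1)\cdots(w-k)}\quad\text{for }w>k,\qquad m_k=\infty\quad\text{for }w\le k.
\end{align}
On $w>2$, its moment $m_2$ decreases strictly from $\infty$ to $1$. It equals $x$ at $w=4/(3-z)$, where $z=\sqrt{1+8/x}$ is the number defined in Sec.~\ref{sec-map}. For this $w$,
\begin{align}
1-\frac1w=\frac{1+z}4,\qquad1-\frac2w=\frac{z-1}2,\qquad1-\frac3w=\frac{3z-5}4 ,
\end{align}
and $w>3$ is equivalent to $X<21$. The linear profile therefore has $m_1=4/(1+z)$ and $y=y_+(x):=1+Y_+(X)/6$.

\begin{lemma}\label{lem-bounds}
Let $A$ be a bounded, non-constant profile with $A(0)=1$, and let $x=m_2(A)$. Then $x>1$, $m_1(A)<\sqrt x$ and $y(A)>\sqrt x$. If $A$ is also concave, then $m_1(A)>4/(1+z)$ and $y(A)<y_+(x)$.
\end{lemma}

\begin{proof}
As $A\ge1$ and $A\not\equiv1$, we have $x>1$. The function $A-\sqrt x$ is non-decreasing, so Lemma~\ref{lem-compare} applies with $A_1\equiv\sqrt x$ and $A_2=A$. If $A$ is concave, then $1+t/w-A(t)$ is convex and vanishes at $0$, so it has sign pattern $(-,+)$. Lemma~\ref{lem-compare} then applies with $A_1=A$ and $A_2=1+t/w$.
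\end{proof}

\section{Derivation of the phase space}\label{app-range}

This appendix proves Theorem~\ref{thm-range}. By Theorem~\ref{thm-isi}, Lemma~\ref{lem-bounds} and $c_V^2=2m_1-1$, all values of $(X,Y)$ lie in $\Omega$ and all values of $(X,c_V)$ lie in $\Omega_c$. To show that every point is attained, a level set of $X$ is followed from one boundary to the other.

\begin{lemma}\label{lem-level}
Fix a shape and $x>1$.
\begin{enumerate}
\item[(i)] The functions $a(\rho,p)$ and $m_k(\rho,u,p)$ are continuous.
\item[(ii)] As $u$ increases from $0$ to $\infty$, $m_2$ decreases strictly from $a^2$ to $1$. Hence $m_2=x$ has a solution $u=u_x(\rho,p)$ if and only if $a>\sqrt x$. This solution is unique and depends continuously on $(\rho,p)$.
\item[(iii)] Along any sequence of parameters with $m_2=x$ and $a\to\sqrt x$, both $m_1$ and $y$ tend to $\sqrt x$.
\item[(iv)] If $p$ is fixed, $m_2=x$ and $\rho\to1$, then $m_1\to4/(1+z)$ and $y\to y_+(x)$.
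\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider a single causal avalanche with time measured in units of $\ell$, so that its branching rate is $\rho$. Write $\bar\pi$ for the function $\pi$ in these units. For $\tilde\rho\ge\rho$, an avalanche with ratio $\tilde\rho$ is obtained by adding births, with their descendants, at rate $\tilde\rho-\rho$. The sum of all lifetimes in the original avalanche has mean $1/(1-\rho)$, as does its number of particles. If common uniform variables decide which spikes are recorded, the recorded spikes for $(\rho,p)$ and $(\tilde\rho,\tilde p)$ differ with probability at most $(\tilde\rho-\rho+|\tilde p-p|)/(1-\rho)$. Thus $P(n\ge1)$ and $a$ are continuous in $(\rho,p)$, and so is $\bar\pi$ in the supremum norm. In the units of Eq.~\eqref{eq-units},
\begin{align}
M(t)=\E\Bigl[\exp\Bigl(\rho\int_{-\infty}^{t/\ell-\xi}\bar\pi\Bigr)\Bigr].
\end{align}
By bounded convergence, $M(t)$ and $V(t)$ are continuous in $(\rho,u,p)$. The bound $V(t)\le e^{-(1-\rho)t}$ gives the continuity of $m_k$.

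(ii) By Eq.~\eqref{eq-units}, changing $u$ leaves $\gamma$ fixed and stretches every causal avalanche in proportion to $u$. Eq.~\eqref{eq-gaps} gives $A_{\rho,u,p}(t)=A_{\rho,1,p}(t/u)$. For $t>0$ this is non-increasing in $u$, with limits $a$ and $1$. Two different values of $u$ cannot give the same profile, because a profile invariant under a non-trivial dilation is constant. The claim on $m_2$ follows by dominated convergence. Continuity of $u_x$ follows from strict monotonicity and (i).

(iii) Integrating $V=-AV'\le-aV'$ against $t^k/k!$ gives $m_{k+1}\le am_k$. Together with Lemma~\ref{lem-bounds}, this yields $x/a\le m_1<\sqrt x$ and $\sqrt x<y\le a^3/x$.

(iv) If $\rho\to1$ while $u$ tends to a limit $u_\infty\in(0,\infty)$, then $b\to0$. By Eqs.~\eqref{eq-isi} and~\eqref{eq-Mbounds},
\begin{align}\label{eq-critical}
V(t)\le(1+t/u)^{-u}\qquad\text{and}\qquad V(t)\to(1+t/u_\infty)^{-u_\infty}.
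\end{align}
For fixed $u>2$, dominated convergence gives $m_2\to u^2/((u-1)(u-2))$. Apply this at $u=w\pm\varepsilon$, where $w=4/(3-z)>2$ and $\varepsilon$ is small. The monotonicity in (ii) then shows that $u_x(\rho,p)\to w$. Now use Eq.~\eqref{eq-critical} along $u=u_x$. Eventually $V(t)\le(1+t/2)^{-2}$, so $m_1\to w/(w-1)=4/(1+z)$. Fatou's lemma applied to $m_3$ gives $\liminf y\ge y_+(x)$, also when $y_+(x)=\infty$. The opposite inequality is in Lemma~\ref{lem-bounds}.
\end{proof}

Fix $p$ and $x>1$. By Eq.~\eqref{eq-a}, $a\to1$ as $\rho\to0$ and $a\to\infty$ as $\rho\to1$. Hence there is a largest $\rho_0\in(0,1)$ with $a(\rho_0,p)=\sqrt x$, and $u_x$ is defined on $(\rho_0,1)$. Along this curve $y$ and $m_1$ are continuous. Their limits at the two ends are given by (iii) and (iv). By the intermediate value theorem, $y$ takes every value in $(\sqrt x,y_+(x))$, and $m_1$ takes every value in $(4/(1+z),\sqrt x)$.\qed

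\section{Invertibility of the moment-ratio map}\label{app-inverse}

This appendix proves Theorem~\ref{thm-inverse}. For fixed $p$, Eq.~\eqref{eq-rhohat} defines an increasing homeomorphism $\rho\mapsto\hat\rho$ of $(0,1)$, so case (b) follows from case (a). Let therefore $p=1$, which means $\gamma=1-\rho=1/a$ and $b=\gamma/u$.

\subsection{Identities for an arbitrary shape}

Write $S(t)=P(\tau>t)$ and $\sigma=S/M\in[0,1]$. Differentiating Eq.~\eqref{eq-Mfull} gives $M'=b(M-S)$. Hence $M-\gamma W$ has derivative $-bS$ and initial value $\rho=b\ell$, so it equals $b\int_t^\infty S$. Together with Eq.~\eqref{eq-Aprime}, this gives
\begin{align}\label{eq-identities}
\mu=b(1-\sigma),\qquad\frac1\gamma-A=\frac1{uM}\int_t^\infty S,\qquad A'=b\Bigl(\frac1\gamma-A+\sigma A\Bigr).
\end{align}

At fixed $u$, the function $M(t)=\E[\exp(((1-\rho)t/u-\rho\xi)_+)]$ is non-increasing in $\rho$, and strictly so for large $t$. By Eq.~\eqref{eq-isi}, $m_2$ strictly increases with $\rho$. It strictly decreases with $u$ by Lemma~\ref{lem-level}. Two parameter pairs on the same level set of $X$ therefore satisfy
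\begin{align}\label{eq-order}
\rho_1<\rho_2\quad\Longrightarrow\quad u_1<u_2,\qquad b_1>b_2,\qquad\ell_1<\ell_2,
\end{align}
where the last two inequalities follow from Eq.~\eqref{eq-units}.

\subsection{Single crossing for ageing shapes}

Let the shape be ageing, and take two distinct parameter pairs with the same $X$. By Lemma~\ref{lem-level}(ii) their branching ratios differ, say $\rho_1<\rho_2$. The aim is to show that $A_2-A_1$ has sign pattern $(-,+)$. Define
\begin{align}
\delta=\frac1{\gamma_2}-\frac1{\gamma_1}>0,\qquad B=\frac1{\gamma_1}-A_1\ge0,\qquad C=\sigma_1A_1\ge0,
\end{align}
so that $A_1'=b_1(B+C)$. The function $H=M_2(A_2-A_1)=W_2-M_2A_1$ is locally Lipschitz, $H(0)=0$, and by Eq.~\eqref{eq-identities}
\begin{align}\label{eq-H}
\frac{H'}{M_2}=\frac1{u_2}-\mu_2A_1-A_1'=b_2\bigl(\delta+B+\sigma_2A_1\bigr)-b_1(B+C).
\end{align}
Let $[0,\omega)$, with $\omega\le\infty$, be the interval on which $S_1>0$. For $t\ge\omega$, Eq.~\eqref{eq-identities} gives $B=C=0$, so $H'>0$. On $[0,\omega)$ we have $C>0$, and with $R=\sigma_2/\sigma_1$, Eq.~\eqref{eq-H} can be written as
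\begin{align}\label{eq-key}
\frac{H'}{M_2(B+C)}=b_2\left[\frac{\delta}{B+C}+(R-1)\,\frac{C}{B+C}\right]-(b_1-b_2).
\end{align}
The right-hand side is non-decreasing on $[0,\omega)$, for the following three reasons.
\begin{enumerate}
\item $B+C=A_1'/b_1$ is non-increasing, because $A_1$ is concave by Theorem~\ref{thm-isi}.
\item $R-1$ is non-negative and non-decreasing. Indeed, Eqs.~\eqref{eq-order} and~\eqref{eq-Mfull} give $S_1\le S_2$ and $M_1\ge M_2$. Hence $\sigma_1\le\sigma_2$ and $\mu_1\ge\mu_2$, so $M_1/M_2$ is non-decreasing. Let $\eta$ be the right derivative of $-\ln P(\xi>t)$. It is non-negative and, by ageing, non-decreasing. Therefore
\begin{align}
\Bigl(\ln\frac{S_2}{S_1}\Bigr)'=\frac{\eta(t/\ell_1)}{\ell_1}-\frac{\eta(t/\ell_2)}{\ell_2}\ge0 .
\end{align}
Thus $R=(S_2/S_1)(M_1/M_2)$ is non-decreasing, and $R(0)=1$.
\item $C/(B+C)$ is positive and non-decreasing. Indeed, by Eq.~\eqref{eq-identities},
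\begin{align}
\frac{B(t)}{C(t)}=\frac1{u_1A_1(t)}\int_0^\infty\frac{S_1(t+v)}{S_1(t)}\,\dd v .
\end{align}
The integrand is non-increasing in $t$ by log-concavity, and $A_1$ is non-decreasing.
\end{enumerate}
It follows that $H'$ has sign pattern $(-,+)$ on $(0,\infty)$. So does $H$, and hence so does $A_2-A_1$. The two profiles differ, because $A_2(\infty)-A_1(\infty)=\delta$. By Lemma~\ref{lem-compare}, the second parameter pair has strictly larger $Y$ and strictly smaller $c_V$ than the first.

Both maps are therefore injective. They are continuous by Lemma~\ref{lem-level}, and their ranges are $\Omega$ and $\Omega_c$ by Theorem~\ref{thm-range}. By invariance of domain, a continuous injection from an open subset of $\mathbb R^2$ into $\mathbb R^2$ is a homeomorphism onto its range.\qed

\section{Lifetimes with two time scales}\label{app-fold}

This appendix proves Proposition~\ref{prop-fold}. Let $\ell_-$ and $\ell_+=10^4\ell_-$ be the means of the two components of $\tau$. Both are fixed multiples of $\ell$. Since each component contributes half of the mean,
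\begin{align}
G(t):=\frac1\ell\int_t^\infty S=\frac12\bigl(e^{-t/\ell_-}+e^{-t/\ell_+}\bigr).
\end{align}
Use $(\rho,\ell)$ as parameters, with $u=(1-\rho)\ell/\rho$. Eq.~\eqref{eq-identities} becomes $A-1=\frac\rho{1-\rho}(1-G/M)$. Let $\rho\to0$ at fixed $\ell$. Then $b\to0$, $M\to1$ and $(1-1/A)/\rho\to1-G$, while $0\le1-1/A\le\rho$. Consequently
\begin{align}
\frac{V(t)-e^{-t}}\rho\to e^{-t}\int_0^t(1-G),\qquad0\le\frac{V(t)-e^{-t}}\rho\le te^{-(1-\rho)t}.
\end{align}
Dominated convergence gives $m_k=1+\rho\phi_k+o(\rho)$, where
\begin{align}
\phi_k=\int_0^\infty\bigl(1-G(t)\bigr)e^{-t}\sum_{j=0}^{k-1}\frac{t^j}{j!}\,\dd t=\frac12\sum_\pm\sum_{j=1}^k\bigl(1-q_\pm^j\bigr)>0,\qquad q_\pm=\frac{\ell_\pm}{1+\ell_\pm}.
\end{align}
Therefore
\begin{align}
\frac{y-1}{x-1}\to\theta:=\frac{\phi_3-2\phi_1}{\phi_2}=\frac{\sum_\pm(1-q_\pm)(1+q_\pm)^2}{\sum_\pm(1-q_\pm)(2+q_\pm)}.
\end{align}
Choose $\ell_1$ such that $(\ell_-,\ell_+)=(10^{-4},1)$. The numerator is then at least $1+\frac98$ and the denominator at most $2+\frac54$, so $\theta>0.65$. For $\ell_2=100\,\ell_1$ we have $(q_-,q_+)=(\frac1{101},\frac{100}{101})$. The numerator is then below $1.05$ and the denominator above $1.98$, so $\theta<0.54$.

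For $x$ close to $1$, continuity provides $\rho_1$ and $\rho_2$ such that $m_2=x$ at both $(\rho_1,\ell_1)$ and $(\rho_2,\ell_2)$, with $\rho_1,\rho_2\to0$ as $x\to1$. Fix $x$ so close to $1$ that the corresponding ratios satisfy $y_1>y_2$. Eq.~\eqref{eq-order} holds for every shape, so $\ell_1<\ell_2$ forces $\rho_1<\rho_2$. Continue along the level set from $\rho_2$ to $\rho\to1$. By Lemmas~\ref{lem-level} and~\ref{lem-bounds}, $y$ varies continuously from $y_2<y_1$ to $y_+(x)>y_1$. It therefore equals $y_1$ at some $\rho_3>\rho_2>\rho_1$.\qed

\section{Derivation of the subsampling results}\label{app-bound}

\subsection{Sharp bound on the branching ratio}

This subsection proves Theorem~\ref{thm-bound}. For constant lifetimes and $p=1$, Eq.~\eqref{eq-Mfull} gives $M=1$ and $A=1+t/u$ on $[0,\ell]$. For $t\ge\ell$, Eq.~\eqref{eq-identities} gives $A=1/(1-\rho)$. This is Eq.~\eqref{eq-Astar}.

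Fix $(X,Y)\in\Omega$, with $x$ and $y$ as in Eq.~\eqref{eq-xy}. For $\rho\in(1-x^{-1/2},1)$, let $A^*_\rho$ be the profile $A^*_{\rho,u}$ with $u$ chosen such that $m_2=x$. By Theorem~\ref{thm-inverse}, $y(A^*_\rho)$ strictly increases with $\rho$ and equals $y$ at $\rho=\rho_*$.

\textit{Necessity.} Let $A$ be any concave profile with $A(0)=1$ and $A\le1/(1-\rho)$ that has the moment ratios $(X,Y)$. By Theorem~\ref{thm-isi} and Eq.~\eqref{eq-a}, this covers every process with branching ratio $\rho$ and these moment ratios. Since $A<1/(1-\rho)$ near $0$, we have $x<(1-\rho)^{-2}$, so $A^*_\rho$ is defined. Let $u^*$ be its clustering coefficient. By concavity, there is a $t_0\ge0$ such that $A(t)\ge1+t/u^*$ for $t<t_0$ and $A(t)\le1+t/u^*$ for $t>t_0$. Before $t_0$, this implies $A^*_\rho\le A$. After $t_0$, $A$ lies below both terms of the minimum in Eq.~\eqref{eq-Astar}, so $A^*_\rho\ge A$. Either the two profiles coincide or Lemma~\ref{lem-compare} applies. In both cases $y\le y(A^*_\rho)$, and therefore $\rho\ge\rho_*$.

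\textit{Sufficiency.} Fix $\rho\in[\rho_*,1)$, take constant lifetimes, and vary $p$. At $p=1$ we have $a=1/(1-\rho)>\sqrt x$. As $p\to0$, dominated convergence gives
\begin{align}
a(\rho,p)=\frac{\E[Z]}{\E\bigl[(1-(1-p)^Z)/p\bigr]}\to1 .
\end{align}
Hence there is a largest $\bar p\in(0,1)$ with $a(\rho,\bar p)=\sqrt x$. For $p\in(\bar p,1]$, choose $u=u_x(\rho,p)$. By Lemma~\ref{lem-level}, the ratio $m_3/m_1^2$ is continuous in $p$ and tends to $\sqrt x<y$ as $p\to\bar p$. At $p=1$ it equals $y(A^*_\rho)\ge y$. It therefore equals $y$ for some $p$.\qed

\subsection{Superpositions and general cascades}

This subsection proves Proposition~\ref{prop-network}.

(a) Normalize the total recorded rate to one. Let $V_j$ and $A_j$ describe the $j$th process in the unit of its own mean ISI. By independence $V(t)=\prod_jV_j(\lambda_jt)$, so
\begin{align}
A(t)=\Bigl(\sum_j\frac{\lambda_j}{A_j(\lambda_jt)}\Bigr)^{-1}.
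\end{align}
A weighted harmonic mean is a concave function of its positive arguments and increases in each of them. Thus $A$ is a concave, non-constant profile with $A(0)=1$. By Eq.~\eqref{eq-a}, $A\le1/(1-\sum_j\lambda_j\rho_j)$. Lemma~\ref{lem-bounds} gives $(X,Y)\in\Omega$, and the necessity argument above gives $\sum_j\lambda_j\rho_j\ge\rho_*$.

(b) The derivation of Eq.~\eqref{eq-gaps} used only the Poisson cluster structure. So $A$ is again a bounded, non-constant profile with $A(0)=1$, and the first part of Lemma~\ref{lem-bounds} gives $X>0$ and $Y>Y_-(X)$.

To see that $Y$ is unbounded, fix $x>1$ and $a>\sqrt x$. Let each spike trigger, with probability $1-1/a$, exactly one further spike after a fixed delay $d>0$, and record all spikes. By Eq.~\eqref{eq-gaps}, $A=1$ on $[0,d)$ and $A=a$ on $[d,\infty)$. As $d$ increases from $0$ to $\infty$, $m_2$ passes continuously from $a^2$ to $1$, so $d$ can be chosen such that $m_2=x$. Since $V=e^{-t}$ on $[0,d]$, we have $\int_d^\infty tV\,\dd t\ge x-1$. Since $V=-aV'$ on $[d,\infty)$, integration by parts gives
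\begin{align}
m_3\ge\frac12\int_d^\infty t^2V\,\dd t\ge a\int_d^\infty tV\,\dd t\ge a(x-1).
\end{align}
Finally $m_1^2<x$ by Lemma~\ref{lem-bounds}. Hence $y>a(x-1)/x$, which diverges as $a\to\infty$.\qed

\end{document}
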